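# Of Moments and Hardness: The Price of an Off-Policy Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

In the moment-matching framework of Swamy et al. (2021), an offline imitator plays against a discriminator that may choose the $Q$-function of any policy. We determine how well this discriminator can be implemented. Consider a tabular MDP with $A$ actions, horizon $T$, and one reward known up to sign. Assuming P ≠ NP, the best polynomial-time approximation factor for the discriminator's payoff is exponential in $T$, with base between $\sqrt A$ and $(1+O(1/\log A))\sqrt A$. Unless NP ⊆ P/poly, the lower bound survives unlimited preprocessing of the MDP. It also has an additive form, which rules out both discriminator oracles that the framework uses to find equilibria. When all bounded rewards are allowed, the best factor is $\Theta(T)$, and the behavioral cloning loss attains it. The framework's two on-policy games can be solved exactly on the same inputs.

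## 1. Introduction

An imitator that does not know the reward can still guarantee its performance by agreeing with the expert on enough moments. Swamy et al. (2021) organize such methods into three games. The discriminator chooses a reward (**reward** moments), a $Q$-function of the expert (**on-$Q$** moments), or a $Q$-function of an arbitrary policy (**off-$Q$** moments).

Their Theorem 1 finds an approximate equilibrium of each game in polynomially many iterations, for finite state spaces and the complete policy class. It assumes a maximization oracle or a no-regret algorithm for the discriminator. They argue that off-$Q$ matching accepts a weaker guarantee in exchange for easier optimization, since its policy player faces $AT$ options rather than $A^T$. They also remark, without a bound, that the off-$Q$ moment class can be complex. We ask whether the oracles can be implemented and, if not, how closely they can be approximated.

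Our starting point is that the discriminator's policy has to carry the effect of a mistake forward to a later reward. Being Markov, it cannot remember whether the mistake was made, so it must store that bit in the state. *The off-$Q$ discriminator is therefore designing a code for a chain of noisy channels, and its losses multiply along the chain.*

We make three contributions.

**1. We prove an exponential lower bound.** For every $b<\sqrt A$, the off-$Q$ error is NP-hard to approximate within $b^T$. This holds for an expert that is deterministic, optimal and $O(1)$-recoverable. If the expert has one action that the learner lacks, solving the game is equally hard.

**2. We show that the required oracles are intractable.** Even a best response with constant additive error is NP-hard to find. We also give fixed MDPs on which no tractable moment class approximates the off-$Q$ class within $b^T$.

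**3. We give matching upper bounds.** A semidefinite program achieves base $(1+O(1/\log A))\sqrt A$, whatever the number of states. For unrestricted rewards, behavioral cloning is optimal up to a constant.

## 2. Related Work

**Value-Based Imitation.** Moulin et al. (2025) analyze the off-$Q$ objective with a best-responding critic over a supplied class that contains the relevant $Q$-functions. For linear classes the response has a closed form. Our results measure how much a class containing all policies' $Q$-functions must be enlarged to become tractable. Viano et al. (2026) use interaction to require only the expert's $Q$-function. Swamy et al. (2023) study the exploration cost of reward matching, and Rohatgi et al. (2025) prove computational barriers for misspecified policy classes. Both of those obstacles concern the policy player.

**Signed Objectives in MDPs.** Dadashi et al. (2019) study the set of all value functions. Bellemare et al. (2019) maximize signed linear functions over this set to obtain *adversarial value functions*, which is essentially our discriminator's problem. The closest hardness results we know concern exact questions: the unichain condition (Tsitsiklis, 2007), and comparisons of reachability probabilities under memoryless deterministic policies (Gerlach et al., 2025). We know of no earlier determination of the approximation factor.

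**Mathematical Tools.** We reduce from projection games and use the PCP of Minzer and Zheng (2024) for the sharp base. Decoding labels by Parseval's identity is standard (Håstad, 2001; Briët et al., 2015). We use the self-reduction of Selman (1979), and our fixed-MDP construction is in the spirit of Feige and Jozeph (2012).

Our relaxation resembles the scaling bound of robust control (Doyle, 1982) and the semidefinite program for quantum queries (Barnum et al., 2003). Its rounding combines Krivine's (1979) identity, as used by Alon and Naor (2006), with Gaussian thresholds (Charikar et al., 2006) and the classical truncation proof of Grothendieck's inequality. A related one-step gap of about $\sqrt A$ appears for Bell inequalities (Palazuelos and Yin, 2015). What we add is a reduction and a rounding scheme that compose over time at matching rates.

## 3. Off-Policy Moment Matching

### 3.1 Problem Definition

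Time is part of the state, so the states form layers $\mathcal S_1,\dots,\mathcal S_T$. The initial distribution, the transitions $\mathcal T$ and the expert $\pi_E$ are given as tables of rational numbers.

The class $\Pi$ contains all Markov policies over the actions $1,\dots,A$, where $A\ge2$. The MDP may have further actions that only the expert can use. If it has none, we call the instance *realizable*.

The reward class $\mathcal F_r$ consists of functions with values in $[-1,1]$ and is closed under negation. It is either a *listed* finite class or the class of all such functions. We write $J_r$ for expected return and $Q_r^\mu,V_r^\mu$ for the value functions of a policy $\mu$. The off-$Q$ class is
$$\mathcal F_Q=\{Q_r^\mu:\ r\in\mathcal F_r,\ \mu\in\Pi\}.$$

### 3.2 Moment Matching Errors

Let $d_E(s)$ be the probability that the expert visits $s$, and put
$$\nu_\pi(s,a)=d_E(s)\big(\pi(a|s)-\pi_E(a|s)\big).$$

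**Definition 1.** The **off-$Q$ error** of $\pi$ is $\mathcal E(\pi)=\max_{f\in\mathcal F_Q}\langle\nu_\pi,f\rangle$.

Swamy et al. use the class $\mathcal F=\operatorname{conv}(\mathcal F_Q)/(2T)$ and the payoff $U_2(\pi,f)=\langle\nu_\pi,f\rangle/T$. In their normalization, $\max_{f\in\mathcal F}U_2(\pi,f)=\mathcal E(\pi)/(2T^2)$.

**Definition 2.** An algorithm **evaluates within $R$** if, given $\pi$, it returns a number in $[\mathcal E(\pi),R\,\mathcal E(\pi)]$. It **solves within $R$** if, given $\eta>0$, it returns $\pi\in\Pi$ with $\mathcal E(\pi)\le R\min_\Pi\mathcal E+\eta$. It is **efficient** if its running time is polynomial in the input length and, when solving, in $\log(1/\eta)$.

**Lemma 1 (On-Policy Games).** *The reward and on-$Q$ errors can be computed and minimized exactly in polynomial time.*

*Proof.* The reward error is $\max_r(J_r(\pi)-J_r(\pi_E))$. By the Performance Difference Lemma (Kakade and Langford, 2002), the unnormalized on-$Q$ payoff against $Q_r^{\pi_E}$ is also $J_r(\pi)-J_r(\pi_E)$. As a function of the occupancy measure, the common error is either a maximum of listed affine functions or an $\ell_1$ distance. Minimizing it over the occupancy polytope is a linear program, as in Syed et al. (2008). ∎

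### 3.3 Signed Flows

Fix any real array $\nu$, a reward $r$ and a policy $\mu\in\Pi$. Starting from $x=0$ on $\mathcal S_1$, define layer by layer
$$y(s,a)=x(s)\mu(a|s),\qquad F=\nu+y,\qquad x(s')=\sum_{s,a}F(s,a)\mathcal T(s'|s,a).\tag{1}$$
The Bellman equation gives $\langle F,Q_r^\mu\rangle=\langle F,r\rangle+\langle x,V_r^\mu\rangle$. Also, $\langle y,Q_r^\mu\rangle=\langle x,V_r^\mu\rangle$. Subtracting,
$$\langle\nu,Q_r^\mu\rangle=\langle F,r\rangle.\tag{2}$$
The discriminator thus steers a flow whose positive and negative parts cancel when they meet.

## 4. From Projection Games to Lower Bounds

| Moment matched | Rewards | Achievable factor | NP-hard factor |
|---|---|---|---|
| Reward, on-$Q$ | Listed or all | $1$ | None |
| Off-$Q$ | Listed | $\big((1+O(1/\log A))\sqrt A\big)^T$ | $b^T$ for every $b<\sqrt A$ |
| Off-$Q$ | All | $2T$ | $\Omega(T)$ |

*Table 1. Approximation factors for evaluating and solving each game.*

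A *projection game* $\mathcal G$ with alphabet $[q]$ is an explicitly given distribution over triples $(u,w,\phi)$. Here $u$ and $w$ range over finite sets and $\phi:[q]\to[q]$. We call $u$ the *question*. The value of the game is
$$v=\max_{\alpha,\lambda}\Pr[\phi(\alpha(u))=\lambda(w)],$$
where $\alpha$ and $\lambda$ assign labels in $[q]$. We use two published results.

**Fact 1** (Arora et al., 1998; Raz, 1998). *For some constant $q$, it is NP-hard to distinguish $v=1$ from $v\le1/4$.*

**Fact 2** (Minzer and Zheng, 2024). *For every $\gamma\in(0,1)$, there are arbitrarily large $q$ for which it is NP-hard to distinguish $v\ge1/2$ from $v\le q^{\gamma-1}$.*

### 4.1 Example MDPs

We use two MDPs, RELAY and FORK, both built from *rounds* of $h=1+\lceil\log_Aq\rceil$ steps. Let $z\in\{\pm1\}^q$ be a uniformly random row of a Hadamard matrix of order $2^{\lceil\log_2q\rceil}$, restricted to $q$ columns. Then $\mathbb E[z_iz_j]=\mathbf 1_{i=j}$.

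**A round.** The state holds a *message* $M$, a question $u$ drawn afresh from its marginal, and the actions taken so far in the round. The $h$ actions spell a *reply* $(\beta,i)\in\{\pm1\}\times[q]$. We set $\beta=+1$ exactly when the first action is $1$. The other actions determine $i$ through a fixed surjection onto $[q]$.

The environment then draws $(w,\phi)$ given $u$, and an independent $z$. It erases the state and writes the new message
$$(w,\ z,\ \beta z_{\phi(i)}).$$

**RELAY.** This realizable MDP has parameters $n,L\ge1$ and three phases.

1. The *opening* lasts $n$ steps and starts in state $+1$. Action $1$ keeps the state, and every other action sets it to $-1$. The resulting sign is the message $M_0$.
2. Next come $L$ rounds, which produce $M_1,\dots,M_L$.
3. The *closing* lasts $n$ steps, with the state frozen at $M_L$. Action $1$ has reward $+1$ and all other actions have reward $-1$.

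Any remaining layers have a single state. The reward $r$ is zero outside the closing, and $\mathcal F_r=\{r,-r\}$. For fixed $A$ and $q$, the MDP has size polynomial in $T$ and the size of $\mathcal G$.

The expert always plays action $1$. It is optimal and its advantages lie in $\{0,-2\}$, so it is $3$-recoverable in the sense of Swamy et al. Let $\pi_0$ play action $2$ in the opening and action $1$ elsewhere.

**FORK.** Take two copies of RELAY with $n=1$, built from games of values $v_1$ and $v_2$. Replace their openings by one root state. Every root action enters a uniformly random copy, with first message as follows.

- Action $1$ gives $M_0=-1$ in copy $1$ and $M_0=+1$ in copy $2$.
- Actions $2,\dots,A$ give $M_0=+1$ in copy $1$ and $M_0=-1$ in copy $2$.
- An expert-only action $a_\star$ gives $M_0=+1$ in both. Away from the root it duplicates action $1$.

The expert plays $a_\star$ at the root and action $1$ afterwards. For $\pi\in\Pi$, write $p_1=\pi(1|\text{root})$ and $p_2=1-p_1$.

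### 4.2 Off-$Q$ Error Bounds

We first bound how much of a signal survives one round.

**Lemma 2 (One-Round Contraction).** *Consider two runs of a round. Suppose that, for every question $u$, the conditional laws $P_u^+$ and $P_u^-$ of the reply are within total variation distance $m$. Then the laws of the new message are within $m\sqrt v$.*

*Proof.* Define
$$c_u(i)=\frac12\sum_\beta\beta\,(P_u^+-P_u^-)(\beta,i),\qquad g_w(j)=\mathbb E\Big[\sum_{i:\,\phi(i)=j}c_u(i)\ \Big|\ w\Big].$$
Then $\|c_u\|_1\le m$, and so $\|g_w\|_1\le m$.

The pair $(w,z)$ has the same law in both runs. Given this pair, the means of the message's last coordinate differ by $2\langle g_w,z\rangle$. The distance between the message laws is therefore
$$\mathbb E|\langle g_w,z\rangle|\le\big(\mathbb E\|g_w\|_2^2\big)^{1/2}\le\big(m\,\mathbb E\|g_w\|_\infty\big)^{1/2}.$$
Let $\lambda(w)$ maximize $|g_w(\cdot)|$. Then
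$$\mathbb E\|g_w\|_\infty\le\mathbb E\sum_i|c_u(i)|\,\mathbf 1_{\phi(i)=\lambda(w)}\le m\,\mathbb E_u\max_i\Pr[\phi(i)=\lambda(w)\mid u]\le mv.\qquad∎$$

For a policy $\mu$, let $m_k(\mu)$ be the total variation distance between the laws of $M_k$ started from $M_0=+1$ and from $M_0=-1$. Let $\Delta(\mu)$ be the expected return from $M_0=+1$ minus that from $M_0=-1$.

**Lemma 3 (RELAY Bounds).** *Every $\mu$ has $m_k(\mu)\le v^{k/2}$ and $|\Delta(\mu)|\le2nv^{L/2}$. Some $\mu$ has $\Delta(\mu)=2nv^L$. Consequently,*
$$2n^2v^L\le\mathcal E(\pi_0)\le2n^2v^{L/2}.$$

*Proof.* We have $m_0=1$. The question of round $k$ is independent of $M_{k-1}$. Because $\mu$ is Markov, both runs obtain their replies by applying the same kernel to $(M_{k-1},u)$. Lemma 2 then gives $m_k\le m_{k-1}\sqrt v$. Each closing step contributes at most $2m_L$ to $|\Delta|$.

For the second claim, fix optimal labelings $\alpha,\lambda$. Define
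$$\operatorname{dec}(M_0)=M_0,\qquad \operatorname{dec}(w,z,\xi)=\xi z_{\lambda(w)}.$$
The *honest policy* replies $(\operatorname{dec}(M),\alpha(u))$, spelling the label in a way that depends only on $u$. At each closing step it collects reward $\operatorname{dec}(M_L)$. Each round multiplies the decoded sign by $z_{\phi(\alpha(u))}z_{\lambda(w)}$. These factors are independent with mean $v$, so $\Delta=2nv^L$.

Finally, the expert stays in state $+1$ throughout the opening. Hence
$$\langle\nu_{\pi_0},Q_r^\mu\rangle=-\Delta(\mu)\sum_{t=1}^n\theta_t,$$
where $\theta_t$ is the probability that $\mu$ keeps the state $+1$ during steps $t+1,\dots,n$. All $\theta_t$ can be made $1$ without changing $\Delta$. Thus $\mathcal E(\pi_0)=n\max_\mu|\Delta(\mu)|$. ∎

In FORK the learner chooses which copy to err in. We must check that later deviations cannot cancel this error.

**Lemma 4 (FORK Bounds).** *For $k\in\{1,2\}$, we have $\min_\Pi\mathcal E\le v_k^{L/2}$, and every $\pi\in\Pi$ has $\mathcal E(\pi)\ge p_kv_k^L$.*

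*Proof.* The root contributes $-\frac12(p_1\Delta_1(\mu)+p_2\Delta_2(\mu))$ to $\langle\nu_\pi,Q_r^\mu\rangle$. For the first claim, take $p_k=1$, copy the expert after the root, and apply Lemma 3.

For the second, let $\mu$ be honest in copy $k$. Obtain $\mu'$ by reversing the sign that $\mu$ chooses at time step $2$ in that copy. Then $\Delta_k(\mu')=-\Delta_k(\mu)$, and the other copy is unaffected. Away from the root, $Q_r^\mu=Q_r^{\mu'}$, because those values depend only on the policy at steps $3$ and later. Therefore
$$2\mathcal E(\pi)\ge|\langle\nu_\pi,Q_r^\mu-Q_r^{\mu'}\rangle|=p_k\Delta_k(\mu)=2p_kv_k^L.\qquad∎$$

### 4.3 Lower Bounds for Listed Rewards

**Theorem 1 (Exponential Lower Bound).** *Fix $A\ge2$ and $1\le b<\sqrt A$, and assume P ≠ NP. For every sufficiently large fixed $T$, with $\mathcal F_r=\{r,-r\}$:*

1. *No efficient algorithm evaluates within $b^T$, even on realizable instances.*
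2. *No efficient algorithm solves within $b^T$, even with a single expert-only action.*

*Proof.* Choose $\gamma\in(0,1/2)$ with $b\le A^{1/2-\gamma}$. Take $q$ from Fact 2 large enough that $h\ge10/\gamma$. Set
$$n=1,\qquad L=\lfloor(T-2)/h\rfloor,\qquad Y=2^{-L},\qquad Z=(2q^{\gamma-1})^{L/2}.$$
The spare factor $2$ in $Z$ is for Theorem 2. Since $q\ge A^{h-2}$ and $\sqrt8\le A^{3/2}$,
$$\frac YZ=\Big(\frac{q^{(1-\gamma)/2}}{\sqrt8}\Big)^L\ge A^{(h(1-\gamma)/2-5/2)L}\ge A^{(1/2-3\gamma/4)hL}\ge4b^T.\tag{3}$$
The last inequality holds for large $T$ because $hL\ge T-h-1$.

*Evaluating.* Map a SAT formula to a game by Fact 2 and build RELAY. By Lemma 3, $\mathcal E(\pi_0)\ge2Y$ if the formula is satisfiable, and $\mathcal E(\pi_0)\le2Z$ otherwise. By (3), an evaluation within $b^T$ separates these cases.

*Solving.* Set the first variable of the formula in both ways, and build FORK from the two resulting games. Run the solver with $\eta=Y/8$, and keep the restricted formula with the smaller $p_k$.

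Suppose exactly one restriction, number $k$, is satisfiable. Lemma 4 and (3) give
$$p_kY\le\mathcal E(\pi)\le b^TZ+Y/8\le3Y/8,$$
so we keep it. If both or neither are satisfiable, either choice preserves satisfiability. Repeating for each variable decides SAT. ∎

In Theorem 1 the formula is encoded in the dynamics. One might hope to design a good discriminator for each MDP in advance, but the formula can instead be encoded in the learner's policy.

**Theorem 2 (Fixed-MDP Lower Bound).** *Let $A,b,T$ be as in Theorem 1. There is a sequence of realizable instances, the $N$th of size $\operatorname{poly}(N)$, with the following property. Unless NP ⊆ P/poly, no polynomial-size circuits that take only $\pi$ as input evaluate these instances within $b^T$.*

The proof is in Sup. A.1. Under the same assumption, no classes $\mathcal F'$ with
$$\operatorname{conv}\mathcal F_Q\subseteq\mathcal F'\subseteq b^T\operatorname{conv}\mathcal F_Q$$
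admit efficient best responses on these MDPs, however the classes were found.

### 4.4 Lower Bounds for the Equilibrium Oracles

Swamy et al. need only additive accuracy, which is also hard to obtain.

**Theorem 3 (Additive Lower Bound).** *There is a constant $c>0$ such that, for $A=2$ and every sufficiently large fixed $T$, it is NP-hard to distinguish*
$$\mathcal E(\pi)\ge T^2/8\qquad\text{from}\qquad\mathcal E(\pi)\le2^{-cT}$$
*on realizable instances with $\mathcal F_r=\{r,-r\}$. Hence, unless P = NP:*

1. *No polynomial-time algorithm maximizes $U_2(\pi,\cdot)$ over $\mathcal F$ to additive error $1/32$.*
2. *No polynomial-time online algorithm over $\mathcal F$ reaches average regret $1/32$ in polynomially many rounds.*

*Proof.* Use Fact 1, so that $h$ is an absolute constant. Build RELAY with $n=\lceil T/4\rceil$ and $L=\lfloor(T-2n)/h\rfloor$. By Lemma 3, $\mathcal E(\pi_0)\ge T^2/8$ if $v=1$. If $v\le1/4$, then $\mathcal E(\pi_0)\le2n^22^{-L}\le2^{-T/(3h)}$ for large $T$.

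In the first case $\max_fU_2(\pi_0,f)\ge1/16$, and in the second it is below $1/32$. The payoff of an approximate maximizer separates the cases. An online algorithm that is fed the payoff $U_2(\pi_0,\cdot)$ in every round yields such a maximizer as its best iterate. ∎

These are the discriminator oracles of the primal and dual procedures of Swamy et al., respectively. The same gap makes it coNP-hard to verify that a proposed policy satisfies $\max_fU_2(\pi,f)\le1/32$.

### 4.5 Bounds for Unrestricted Rewards

Let $\ell_{BC}(\pi)=\|\nu_\pi\|_1$. This is the expected total $\ell_1$ classification error on expert trajectories, and it can be minimized separately at each state.

**Theorem 4 (Optimality of Behavioral Cloning).** *Let $\mathcal F_r$ contain all rewards in $[-1,1]$. Then*
$$\tfrac12\ell_{BC}(\pi)\le\mathcal E(\pi)\le T\,\ell_{BC}(\pi),$$
*so behavioral cloning evaluates and solves within $2T$. Unless P = NP, neither task can be done efficiently within $c'T$, for an absolute constant $c'>0$, $A=2$ and every sufficiently large fixed $T$.*

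*Proof.* The upper bound follows from $|Q_r^\mu|\le T$. For the lower bound, fix any $\mu$ and take $r=\operatorname{sign}F$ in (2), so that $\mathcal E(\pi)\ge\|F\|_1$. By (1), $\|y\|_1=\|x\|_1\le\|F\|_1$. Hence $\|\nu_\pi\|_1\le2\|F\|_1$.

For hardness, use Fact 1 with $n=1$ and $L=\lfloor(T-2)/h\rfloor$.

Suppose $v\le1/4$, and consider any reward and any $\mu$. The first step contributes at most $2$ to the payoff. At most $h$ steps hold the message $M_k$, and each contributes at most $2m_k\le2^{1-k}$. The single-state layers contribute nothing. Thus $\mathcal E(\pi_0)\le2+4h$ in RELAY. The same bound holds in FORK for the policy that errs only in this copy.

Suppose $v=1$. Give reward $\operatorname{dec}(M_k)$ at each step of this copy that holds $M_k$, for $1\le k<L$, and zero elsewhere. The honest policy has $\Delta=2(L-1)h\ge T$ for large $T$, and reversing its first sign negates $\Delta$. So $\mathcal E(\pi_0)\ge T$ in RELAY. If this is copy $j$ of FORK, the proof of Lemma 4 gives $\mathcal E(\pi)\ge p_jT/2$.

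Both arguments of Theorem 1 now apply with $Y=T/2$, $Z=2+4h$ and factor $Y/(4Z)$. ∎

## 5. Matching the Lower Bound: An Idealized Algorithm

We relax the signed flow to a flow of vectors and round it one layer at a time.

### 5.1 Preliminaries

Fix $\nu$ and $r$. Introduce a variable $e$, and variables $y(s,a)$ for $s\notin\mathcal S_1$ and $2\le a\le A$. Set $x=0$ and $y=0$ on $\mathcal S_1$, and $y=0$ on expert-only actions. The equations
$$y(s,1)=x(s)-\sum_{a=2}^Ay(s,a),\qquad F=e\nu+y,$$
$$x(s')=\sum_{s,a}F(s,a)\mathcal T(s'|s,a),\qquad\Lambda=\sum_{s,a}F(s,a)r(s,a)$$
define $x(s)$ and $\Lambda$ as linear forms in the variables. Each $x(s)$ involves only $e$ and variables from earlier layers.

Now substitute Euclidean vectors for the variables, written in bold. Let $G_r(\nu)$ be the maximum of $\|\boldsymbol\Lambda\|$ subject to
$$\|\mathbf e\|\le1,\qquad\sum_{a=2}^A\|\mathbf y(s,a)\|^2\le\|\mathbf x(s)\|^2,\qquad\mathbf y(s,a)\perp\mathbf y(s,a')\quad(2\le a<a'\le A).\tag{4}$$
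The squared objective and the constraints are linear in the Gram matrix, so this is a semidefinite program.

The next lemma rounds one layer. A *partial policy* assigns to each state nonnegative weights on the actions $2,\dots,A$, with sum at most $1$. Action $1$ receives the remainder.

**Lemma 5 (One-Layer Rounding).** *There are numbers $\Gamma_A$ with*
$$b_A:=1+\Gamma_A\le\min\{4,\ 1+O(1/\log A)\}\sqrt A$$
*for which the following holds. Suppose that, for each $s$ in a finite set, the vectors $\mathbf u(s,2),\dots,\mathbf u(s,A)$ are orthogonal and their squared norms sum to at most $1$. Then there are random partial policies $\mu^+,\mu^-$, and for each unit vector $\mathbf v$ a mean-zero random variable $\psi_{\mathbf v}\in[-1,1]$, such that*
$$\mathbb E[\mu^\pm(a|s)\,\psi_{\mathbf v}]=\pm\langle\mathbf u(s,a),\mathbf v\rangle/\Gamma_A.$$

We prove it in Sup. A.2. We need exact equality because cancellation in the flow could magnify any error.

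### 5.2 Theoretical Guarantees

**Theorem 5 (Exponential Upper Bound).** *For every real array $\nu$ and reward $r$,*
$$\max_{\mu\in\Pi}|\langle\nu,Q_r^\mu\rangle|\ \le\ G_r(\nu)\ \le\ b_A^{T-1}\max_{\mu\in\Pi}|\langle\nu,Q_r^\mu\rangle|.\tag{5}$$
*For listed rewards, efficient deterministic algorithms evaluate and solve within $b_A^T$, with $A$ and $T$ part of the input.*

*Proof.* The function $Q_r^\mu$ is affine in each $\mu(\cdot|s)$ separately, so a deterministic policy attains the maximum. Its flow (1), with $e=1$, is a one-dimensional solution of (4). By (2), this proves the first inequality.

For the second, fix an optimal vector solution. We build a random policy layer by layer, and give the scalar variables the values of its flow, with $e=1$. Put $R_t=b_A^{t-1}$. We maintain the following invariant:

> For every linear form $\ell$ in $e$ and the variables of layers up to $t$, its random scalar value and its vector value $\boldsymbol\ell$ satisfy $\mathbb E|\ell|\ge\|\boldsymbol\ell\|/R_t$.

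It holds for $t=1$ because $\|\mathbf e\|\le1$. Assume it for $t-1$. For $s\in\mathcal S_t$, it gives
$$\bar x(s):=\mathbb E|x(s)|\ge\|\mathbf x(s)\|/R_{t-1}.$$
Set $\mathbf u(s,a)=\mathbf y(s,a)/(R_{t-1}\bar x(s))$. If $\bar x(s)=0$, then $\mathbf y(s,a)=0$ and we set $\mathbf u(s,a)=0$. By (4), Lemma 5 applies. Draw its random variables independently of the earlier layers.

Write an arbitrary form as $\ell=\ell_0+\ell_1$, where $\ell_1$ contains the variables of layer $t$. Consider two ways to define the policy on this layer. Neither depends on $\ell$.

*Passive.* Play action $1$ everywhere. Then $\ell_1=0$, so $\mathbb E|\ell|\ge\|\boldsymbol\ell_0\|/R_{t-1}$.

*Active.* Use $\mu^+(\cdot|s)$ where $x(s)\ge0$ and $\mu^-(\cdot|s)$ where $x(s)<0$. By independence, for every unit $\mathbf v$,
$$\mathbb E[\ell_0\psi_{\mathbf v}]=0,\qquad\mathbb E[y(s,a)\psi_{\mathbf v}]=\frac{\bar x(s)\langle\mathbf u(s,a),\mathbf v\rangle}{\Gamma_A}=\frac{\langle\mathbf y(s,a),\mathbf v\rangle}{\Gamma_AR_{t-1}}.$$
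Taking $\mathbf v$ along $\boldsymbol\ell_1$ gives $\mathbb E|\ell|\ge\mathbb E[\ell\psi_{\mathbf v}]=\|\boldsymbol\ell_1\|/(\Gamma_AR_{t-1})$.

Choose the passive rule with probability $1/b_A$ and the active rule otherwise. Then
$$\mathbb E|\ell|\ge\frac{\|\boldsymbol\ell_0\|+\|\boldsymbol\ell_1\|}{b_AR_{t-1}}\ge\frac{\|\boldsymbol\ell\|}{R_t}.$$
This proves the invariant. Applying it to $\Lambda$ and using (2) proves (5).

The rounding is used only in the analysis. The algorithms compute or minimize $G(\nu_\pi)$, where $G=\max_{r\in\mathcal F_r}G_r$. Sup. A.3 shows that $G$ is a seminorm and that both tasks take polynomial time. ∎

Since $G$ is a seminorm, it is the support function of a convex class $\mathcal F'$. By (5),
$$\operatorname{conv}\mathcal F_Q\subseteq\mathcal F'\subseteq b_A^T\operatorname{conv}\mathcal F_Q.$$
By Theorem 2, the base of this enlargement is asymptotically the smallest possible for a tractable class.

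## 6. Discussion

### 6.1 Where the Cost of Off-$Q$ Matching Lies

The $A^T$ search that Swamy et al. identify for reward matching occurs in a tree with exponentially many states. When the MDP is given explicitly, the ordering of the games reverses. Both on-policy games are linear programs, while the best approximation factor for the off-$Q$ game is roughly $A^{T/2}$. Recoverability does not help, because it constrains only the expert's $Q$-functions.

### 6.2 Scope of the Bounds

The lower bounds do not say that good policies are hard to find. In RELAY, $\pi_0$ is optimal even when its off-$Q$ error is of order $T^2$. Hardness of solving also needs the expert-only action, since an explicitly given realizable expert is itself a solution. Hardness of evaluation, best response and verification holds in the realizable setting.

The base is asymptotically sharp as $A$ grows. For small $A$, we locate it only between $\sqrt A$ and $4\sqrt A$.

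### 6.3 Takeaways

Unless P = NP, the off-$Q$ discriminator oracles in Theorem 1 of Swamy et al. have no polynomial-time implementation, even for tabular problems. A tractable moment class that contains $\mathcal F_Q$ must overstate some errors. For listed rewards, the semidefinite class of Section 5 does so at an asymptotically optimal rate per step. For unrestricted rewards, no efficient surrogate improves on the worst-case factor of behavioral cloning by more than a constant.

# Supplementary Material

## A. Proofs

### A.1 Proof of Theorem 2

Keep $\gamma,q,h,L,Y,Z$ from the proof of Theorem 1. All of them are constants.

**A universal question set.** Let $D=q^3$. Let $\mathcal U_N$ be the set of lists of $D$ pairs $(w,\phi)$, with $w\in[N]$ and $\phi:[q]\to[q]$. Its size $(Nq^q)^D$ is polynomial in $N$.

Given a game $\mathcal G$ with $w\in[N]$, draw $u$ and then $D$ independent pairs $(w,\phi)$ given $u$. This defines a distribution $\mathcal D$ on $\mathcal U_N$ that is computable in polynomial time. Let $\mathcal G'$ use a list drawn from $\mathcal D$ as its question and a uniform entry of that list as $(w,\phi)$. The two values are
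$$v=\max_\lambda\mathbb E_u\max_i\Pr[\phi(i)=\lambda(w)\mid u],\qquad v'=\max_\lambda\mathbb E\max_i\frac1D\sum_{j=1}^D\mathbf 1_{\phi_j(i)=\lambda(w_j)}.$$
Jensen's inequality gives $v'\ge v$. For fixed $\lambda$ and $u$, each of the $q$ averages has variance at most $1/(4D)$. Their largest deviation therefore has mean at most $\sqrt{q/(4D)}=1/(2q)$, and so $v'\le v+1/(2q)$. The cases of Fact 2 become $v'\ge1/2$ and $v'\le2q^{\gamma-1}$.

**The fixed MDP.** Modify RELAY with $n=1$ as follows. The initial state contains a uniform tuple $(u_1,\dots,u_L)\in\mathcal U_N^L$. Round $k$ uses $u_k$ as its question and erases it at the end, while keeping $u_{k+1},\dots,u_L$ in the state. The MDP, reward and expert depend only on $N$ and have polynomial size.

**The policy.** At the initial state $(u_1,\dots,u_L)$, let $\pi$ play action $2$ with probability $\prod_k\mathcal D(u_k)$. In all other cases it plays action $1$. Then
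$$\mathcal E(\pi)=|\mathcal U_N|^{-L}\max_\mu|\Delta(\mu)|,$$
where $\Delta$ is computed with the questions drawn independently from $\mathcal D$.

The honest policy ignores future questions and has $\Delta=2(v')^L$. For an arbitrary $\mu$, we claim that given any $u_{k+1},\dots,u_L$, the two laws of $M_k$ are within total variation distance $(v')^{k/2}$. This is trivial for $k=0$. For $k\ge1$, fix $u_{k+1},\dots,u_L$. For every $u_k$, the induction hypothesis bounds the distance between the laws of $M_{k-1}$, and hence of the replies, by $(v')^{(k-1)/2}$. Lemma 2 proves the claim. Thus $|\Delta(\mu)|\le2(v')^{L/2}$.

It follows that $|\mathcal U_N|^L\mathcal E(\pi)$ is at least $2Y$ for satisfiable formulas and at most $2Z$ for unsatisfiable ones. One polynomially large $N$ serves all formulas of a given length. By (3), circuits that evaluate within $b^T$ would give polynomial-size circuits for SAT. ∎

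### A.2 Proof of Lemma 5

We use the following identity.

**Fact 3** (Krivine, 1979; see Alon and Naor, 2006). *Let $K=\pi/(2\ln(1+\sqrt2))<1.79$. For every real Hilbert space there are jointly distributed mean-zero signs $\sigma(\mathbf a),\sigma'(\mathbf b)$, indexed by unit vectors, with $\mathbb E[\sigma(\mathbf a)\sigma'(\mathbf b)]=\langle\mathbf a,\mathbf b\rangle/K$.*

Say that an array $\Phi(s,a,\mathbf v)$ has *cost at most $C$* if there are random partial policies $\mu^\pm$ and mean-zero variables $\psi_{\mathbf v}\in[-1,1]$ with
$$C\,\mathbb E[\mu^\pm(a|s)\psi_{\mathbf v}]=\pm\Phi(s,a,\mathbf v).$$
Scaling down $\psi$ shows that any larger $C$ also works. Costs are subadditive: choose among several constructions with probabilities proportional to their costs. Our task is to bound the cost of $\langle\mathbf u(s,a),\mathbf v\rangle$. Write $d=A-1$, and note that $\sum_a\|\mathbf u(s,a)\|\le\sqrt d$.

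**Step 1: a general bound.** Suppose $\Phi=\langle\mathbf a(s,a),\mathbf b(\mathbf v)\rangle$ in some Hilbert space, with $\sum_a\|\mathbf a(s,a)\|\le B$ for all $s$ and $\|\mathbf b(\mathbf v)\|\le B'$ for all $\mathbf v$. Apply Fact 3 to the directions of these vectors, and take
$$\mu^\pm(a|s)=\frac{\|\mathbf a(s,a)\|}{B}\cdot\frac{1\pm\sigma}{2},\qquad\psi_{\mathbf v}=\frac{\|\mathbf b(\mathbf v)\|}{B'}\,\sigma'.$$
Zero vectors receive the value zero. This shows that
$$\Phi\text{ has cost at most }2KBB'.\tag{6}$$
In particular, $\Gamma_A=2K\sqrt d$ is admissible. By Cauchy–Schwarz,
$$1+2K\sqrt d\le\sqrt{1+4K^2}\,\sqrt A<4\sqrt A.$$

**Step 2: Gaussian thresholds.** Let $d>32$ and $p=d^{-1/5}$. Define $\tau>0$ by $\Pr[X>\tau]=p$, where $X$ is standard normal. Then $\tau^2=\Theta(\log d)$ as $d\to\infty$.

Let $\mathbf g$ be a standard Gaussian vector and put
$$\tilde\mu(a|s)=\frac{\|\mathbf u(s,a)\|}{p\sqrt d}\,\mathbf 1\big\{\langle\mathbf g,\mathbf u(s,a)\rangle>\tau\|\mathbf u(s,a)\|\big\},\qquad\tilde\psi_{\mathbf v}=\frac{\langle\mathbf g,\mathbf v\rangle}{\tau}.$$
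Decomposing $\mathbf v$ into components along and orthogonal to $\mathbf u(s,a)$ gives
$$\mathbb E[\tilde\mu(a|s)\tilde\psi_{\mathbf v}]=\frac{\kappa}{\sqrt d}\langle\mathbf u(s,a),\mathbf v\rangle,\qquad\kappa=\frac{\mathbb E[X\mid X>\tau]}{\tau}\ge1.\tag{7}$$

These variables need not satisfy the required bounds, so we truncate them. Let $\Sigma_s=\sum_a\tilde\mu(a|s)$ and $\mu^+(a|s)=\tilde\mu(a|s)/\max\{1,\Sigma_s\}$. Define $\mu^-$ by replacing $\mathbf g$ with $-\mathbf g$. Let $\psi_{\mathbf v}$ be $\tilde\psi_{\mathbf v}$ clipped to $[-1,1]$. Since $\psi_{\mathbf v}$ is odd in $\mathbf g$, the array $\mathbb E[\mu^+\psi]$ has cost at most $1$.

**Step 3: correcting the truncation.** We have
$$\mathbb E[\tilde\mu\tilde\psi]=\mathbb E[\mu^+\psi]+\mathbb E[(\tilde\mu-\mu^+)\psi]+\mathbb E[\tilde\mu(\tilde\psi-\psi)].\tag{8}$$
The last two terms are inner products in $L^2$, so (6) applies to them.

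For the middle term, orthogonality makes the indicators at a fixed state independent. Hence $\mathbb E\Sigma_s\le1$ and $\operatorname{Var}\Sigma_s\le1/(pd)$. Also,
$$0\le\tilde\mu(a|s)-\mu^+(a|s)\le\frac{\|\mathbf u(s,a)\|}{p\sqrt d}\,(\Sigma_s-1)_+.$$
Therefore
$$\sum_a\|\tilde\mu(a|s)-\mu^+(a|s)\|_{L^2}\le p^{-1}(pd)^{-1/2}=d^{-1/5}.$$
Since $\|\psi_{\mathbf v}\|_{L^2}\le1$, this term costs at most $2Kd^{-1/5}$.

For the last term, $\sum_a\|\tilde\mu(a|s)\|_{L^2}\le p^{-1/2}$. The tail bound $\Pr[X>\tau+x]\le pe^{-\tau x}$, valid for $x\ge0$, gives
$$\|\tilde\psi_{\mathbf v}-\psi_{\mathbf v}\|_{L^2}^2=\frac2{\tau^2}\,\mathbb E(X-\tau)_+^2\le\frac{4p}{\tau^4}.$$
This term costs at most $4K/\tau^2$.

By (7), (8) and subadditivity, $\langle\mathbf u(s,a),\mathbf v\rangle$ has cost at most
$$\sqrt d\,\big(1+2Kd^{-1/5}+4K/\tau^2\big)=\big(1+O(1/\log A)\big)\sqrt A.$$
For $d>32$, take $\Gamma_A$ to be the smaller of this bound and $2K\sqrt d$. For $d\le32$, take $2K\sqrt d$. ∎

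### A.3 Running Time in Theorem 5

Below, "poly" denotes a polynomial in the input length.

**Convexity.** Consider linear maps $O_{s,a}$ that, for each $s$, have mutually orthogonal ranges and satisfy $\sum_a\|O_{s,a}\mathbf x\|^2\le\|\mathbf x\|^2$ for all $\mathbf x$. For any $\|\mathbf e\|\le1$ and any $\nu$, the recursion $\mathbf y(s,a)=O_{s,a}\mathbf x(s)$ produces a solution of (4).

Every solution arises in this way: take $O_{s,a}=\mathbf y(s,a)\mathbf x(s)^\top/\|\mathbf x(s)\|^2$, or zero if $\mathbf x(s)=0$. With $\mathbf e$ and the maps fixed, $\boldsymbol\Lambda$ is linear in $\nu$. So $G_r$ is a supremum of seminorms. It is finite by (5), and hence $G_r$ and $G$ are seminorms.

**Evaluating.** Process the layers in order. Whenever the form $x(s)$ is identically zero, delete the variables $y(s,\cdot)$, which (4) forces to vanish. All remaining forms $x(s)$ are nonzero and have coefficients of polynomial bit length.

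The orthogonality constraints only fix some off-diagonal Gram entries at zero. In the remaining coordinates, a diagonal Gram matrix is strictly feasible if $\|\mathbf e\|^2=1/2$ and its entries shrink by a suitable factor $2^{-\mathrm{poly}}$ per layer. The feasible set thus contains a known ball of radius $2^{-\mathrm{poly}}$. By induction over layers, it lies in a ball of radius $2^{\mathrm{poly}}$. The ellipsoid method therefore computes $G(\nu)$ to additive error $\eta$ in time polynomial in the input length and $\log(1/\eta)$ (Grötschel et al., 1988).

Because a deterministic policy attains $\mathcal E(\pi)$, this number is either zero or at least $2^{-\mathrm{poly}}$. By (5), polynomially many bits of $G(\nu_\pi)$ decide which case holds. In the nonzero case, the spare factor $b_A$ absorbs the numerical error.

**Solving.** Parametrized by the probabilities of actions $2,\dots,A$, the class $\Pi$ is a full-dimensional product of simplices. The function $\pi\mapsto G(\nu_\pi)$ is convex on the ambient space and can be evaluated as above. It is $2^{\mathrm{poly}}$-Lipschitz because $G(\nu)\le Tb_A^{T-1}\|\nu\|_1$.

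Such a function can be minimized over $\Pi$ to additive error $\eta$ in time polynomial in the input length and $\log(1/\eta)$ (Grötschel et al., 1988, Section 4.3). By (5), the output $\hat\pi$ satisfies
$$\mathcal E(\hat\pi)\le G(\nu_{\hat\pi})\le\min_{\pi\in\Pi}G(\nu_\pi)+\eta\le b_A^{T}\min_{\pi\in\Pi}\mathcal E(\pi)+\eta.\qquad∎$$
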